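\documentclass[a4paper,12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{tikz}

\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{axiom}{Axiom}
\newcommand{\I}{\mathcal{I}}
\newcommand{\one}{\mathbf{1}}

\begin{document}
\title{On minimum guarantees and proportionality in multi-issue problems with crossed claims}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In this paper, we strengthen the characterization of the constrained proportional awards rule for multi-issue problems with crossed claims. We keep Pareto efficiency, consistency and non-manipulability by splitting. Given these, equal treatment of equals can be dropped, and the guaranteed minimum award is needed only in two families of problems with two issues and unit claims, one with two claimants and the other with three. With the first family alone, the axioms characterize the pointwise limits of the rules that minimize a divergence from the claims. The second family has one parameter in $(0,1)$, and adding a part of it singles out the constrained proportional awards rule if and only if the parameters used are dense. If they are the multiples of $1/n$, the worst-case shortfall from the guarantee, for a claimant of $\kappa$ issues, is exactly the fraction $\min\{1,\lceil\log_2\kappa\rceil/n\}$ of her claim.
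\end{abstract}

\section{Introduction}\label{intro}

When the claims on a divisible resource add up to more than what is available, some rule must decide how the shortage is shared. The formal study of these bankruptcy problems goes back to O'Neill (1982) and Aumann and Maschler (1985), and Thomson (2019) surveys it. Among the extensions of the model, Calleja et al.\ (2005) let each agent hold claims on several issues, and Moulin and Sethuraman (2013) consider several resources that are substitutes.

In the multi-issue problems with crossed claims of Acosta-Vega et al.\ (2022a), the resources are complements. Each agent has one claim and a set of issues, and her award is charged to every issue in that set. Acosta-Vega et al.\ (2022b) extend the proportional rule to these problems by means of the constrained proportional awards rule (CPA); see also Acosta-Vega et al.\ (2023), where it is applied to water quality policies. Their main result (2022b, Theorem 2) is that CPA is the only rule satisfying \emph{Pareto efficiency}, \emph{equal treatment of equals}, \emph{guaranteed minimum award}, \emph{consistency} and \emph{non-manipulability by splitting}. The guaranteed minimum award is a demanding property, since it bounds the award of every claimant in every problem.

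The same feasible sets appear in bandwidth allocation. There, CPA is a weighted form of max-min fairness (Bertsekas and Gallager, 1992), and it is a known limit of rules that maximize a sum of concave utilities (Kelly et al., 1998; Mo and Walrand, 2000). Sums of this kind have been derived from consistency by Young (1987) for one resource, by Lensberg (1987) for bargaining problems, and by Csisz\'ar (1991) for linear inverse problems. All three assume continuity, and the last two use feasible sets that crossed claims cannot produce.

\begin{figure}[ht]
\begin{center}
\begin{tikzpicture}
\node[draw] (q1) at (0,0) {$1$};
\node[draw] (q2) at (2,0) {$1$};
\node[draw] (qa) at (0,1.7) {$2t$};
\node[draw] (qb) at (2,1.7) {$v$};
\draw[->] (q1)--(qa); \draw[->] (q2)--(qa); \draw[->] (q2)--(qb);
\node at (1,-0.9) {$Q(t,v)$};
\node[draw] (t1) at (5.5,0) {$1$};
\node[draw] (t3) at (7.5,0) {$1$};
\node[draw] (t2) at (9.5,0) {$1$};
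\node[draw] (ta) at (6.5,1.7) {$2t$};
\node[draw] (tb) at (8.5,1.7) {$2t$};
\draw[->] (t1)--(ta); \draw[->] (t3)--(ta);
\draw[->] (t3)--(tb); \draw[->] (t2)--(tb);
\node at (7.5,-0.9) {$T(t)$};
\end{tikzpicture}
\end{center}
\caption{The basic problems, with the amounts above and the claims below.}\label{basic}
\end{figure}

In this paper, we determine how much of the guarantee is needed. For rules that satisfy Pareto efficiency, consistency and non-manipulability by splitting, we prove the following.
\begin{itemize}
\item CPA is characterized by the guarantee in the problems of Figure \ref{basic} alone, without equal treatment of equals. More precisely, the guarantee in all $Q(t,v)$ and in $T(t)$, $t\in D$, characterizes CPA if and only if $D$ is dense in $(0,1)$ (Theorem \ref{main}).
\item The guarantee in all $Q(t,v)$ holds if and only if the rule is a pointwise limit of rules that maximize $\sum_j c_ju(x_j/c_j)$, where $c_j$ is a claim, $x_j$ is an award, and $u$ is continuous, strictly increasing and strictly concave (Theorem \ref{class}). No symmetry or continuity is assumed; both are conclusions.
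\item If the guarantee holds in all $Q(t,v)$ and in $T(1/n),\ldots,T((n-1)/n)$, then a claimant of $\kappa$ issues misses her guarantee by at most the fraction $\min\{1,\lceil\log_2\kappa\rceil/n\}$ of her claim. This bound is best possible (Theorem \ref{grid}).
\end{itemize}

Section \ref{model} fixes the model. Section \ref{rules} describes CPA and the divergence rules, and Section \ref{properties} states the axioms and checks them for these rules. The three results are proved in Section \ref{char}. Final remarks are collected in Section \ref{conc}.

\section{Multi-issue allocation problems with crossed claims}\label{model}

Issues and claimants are labeled by natural numbers. A \emph{problem} is a tuple $P=(\I,N,E,c,\alpha)$. Here $\I$ is a finite set of issues with amounts $E=(e_i)\in\mathbb{R}_+^{\I}$, $N$ is a nonempty finite set of claimants with claims $c_j>0$, and $\alpha(j)\subseteq\I$ is the set of issues claimed by $j$. We write $N_i=\{j:i\in\alpha(j)\}$ and $C_i=\sum_{j\in N_i}c_j$. The set of \emph{feasible allocations} is
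$$
A(P)=\Big\{x\in\mathbb{R}^N: 0\le x\le c,\ \sum_{j\in N_i}x_j\le e_i \text{ for all } i\in\I\Big\}.
$$
At $x\in A(P)$, the \emph{ratio} of claimant $j$ is $r_j=x_j/c_j$, and the \emph{slack} of issue $i$ is $s_i=e_i-\sum_{j\in N_i}x_j$. An issue with zero slack is \emph{exhausted}.

An issue is \emph{idle} if $N_i=\varnothing$ or $C_i<e_i$. A \emph{rule} $R$ selects $R(P)\in A(P)$ for each problem, and its selection is not affected by deleting an idle issue.

Acosta-Vega et al.\ (2022b) discard every issue with $C_i\le e_i$, and define rules on the remaining problems. A rule in their sense becomes a rule in ours by discarding those issues and paying in full the claimants left with no issue. This extension preserves their axioms, it being understood that the issues are also discarded in reduced problems. Our results therefore apply to their rules. Moreover, CPA and the rules that show the sharpness of Theorems \ref{main} and \ref{grid} ignore all issues with $C_i\le e_i$, so Theorems \ref{class}--\ref{grid} hold under either convention.

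\begin{definition}
The \emph{basic problems} have two issues $a\ne b$ and unit claims, and are of two kinds.
\begin{enumerate}
\item For $0<t<v<1$, $Q(t,v)$ has two claimants, who claim $\{a\}$ and $\{a,b\}$, and amounts $e_a=2t$, $e_b=v$.
\item For $0<t<1$, $T(t)$ has three claimants, who claim $\{a\}$, $\{b\}$ and $\{a,b\}$, and amounts $e_a=e_b=2t$.
\end{enumerate}
A requirement on a basic problem is meant for every choice of labels.
\end{definition}

\section{The constrained proportional awards rule and the divergence rules}\label{rules}

The iterative procedure of Acosta-Vega et al.\ (2022b) can be described as follows.

\begin{definition}
Raise the ratios of all claimants from $0$ at a common speed, and stop each claimant as soon as one of her issues is exhausted or her ratio is $1$. The resulting allocation is $CPA(P)$.
\end{definition}

Another way to extend proportionality is to stay as close as possible to the claims. Let $\mathcal{U}$ be the set of continuous, strictly increasing and strictly concave functions $u:[0,1]\to\mathbb{R}$. We denote the one-sided derivatives of $u$ by $u'_-$ and $u'_+$. A number $\pi$ is a \emph{supergradient} of $u$ at $t$ if $u(t')\le u(t)+\pi(t'-t)$ for all $t'\in[0,1]$.

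\begin{definition}
For $u\in\mathcal{U}$, the \emph{divergence rule} $R^u$ selects the unique maximizer over $A(P)$ of
$$
W_u(x)=\sum_{j\in N}c_j\,u(x_j/c_j).
$$
A \emph{limit rule} is the pointwise limit of a sequence of divergence rules.
\end{definition}

Thus $R^u$ minimizes the $f$-divergence of the awards from the claims, with $f=u(1)-u$. For instance, $u(t)=2t-t^2$ gives weighted least squares, and $u(t)=t-t\ln t$ gives minimum relative entropy.

At a feasible allocation, a \emph{bottleneck} of claimant $j$ is an exhausted issue $i\in\alpha(j)$ such that $r_j\ge r_k$ for all $k\in N_i$. The next proposition gathers the tools we need. The first statement is the usual bottleneck criterion (Bertsekas and Gallager, 1992), the next two are first-order conditions, and the last adapts the proximity argument of Cook et al.\ (1986) and Hochbaum and Shanthikumar (1990).

\begin{proposition}\label{tools}
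Let $x\in A(P)$ and $u\in\mathcal{U}$.
\begin{enumerate}
\item $x=CPA(P)$ if and only if every claimant with $r_j<1$ has a bottleneck.
\item Suppose that $p\in\mathbb{R}_+^{\I}$ vanishes outside the exhausted issues, and that $\sum_{i\in\alpha(j)}p_i$ is a supergradient of $u$ at $r_j$ for every $j$. Then $x=R^u(P)$.
\item Suppose that $x=R^u(P)$ and $r_j<1$. Let $K$ be a set of claimants with ratios above $r_j$, such that each exhausted issue of $j$ is claimed by a member of $K$. Then $u'_+(r_j)\le\sum_{k\in K}u'_-(r_k)$.
\item For fixed $(\I,N,\alpha)$, $R^u$ is Lipschitz in $(c,E)$, with a constant independent of $u$. Every sequence of divergence rules has a pointwise convergent subsequence.
\end{enumerate}
\end{proposition}
\begin{proof}
1. An issue that stops a claimant in the procedure is a bottleneck for her, so CPA satisfies the condition. Suppose that two different allocations, with ratios $r$ and $r'$, satisfy it. Among the claimants with $r_j\ne r'_j$, take one minimizing $\min\{r_j,r'_j\}$, say with $r_j<r'_j$, and let $i$ be her bottleneck at $r$. Each $k\in N_i$ has $r_k\le r_j$, and hence $r'_k\ge r_k$ by the choice of $j$. Then the second allocation exceeds $e_i$, a contradiction.

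2. For $y\in A(P)$, we have $W_u(y)-W_u(x)\le\sum_ip_i\sum_{j\in N_i}(y_j-x_j)\le0$.

3. For small $\varepsilon>0$, it is feasible to add $\varepsilon$ to $x_j$ and subtract $\varepsilon$ from each $x_k$, $k\in K$. This cannot increase $W_u$.

4. First fix $c$. Consider the subspace of the vectors $(d,\sigma,w)\in\mathbb{R}^N\times\mathbb{R}^{\I}\times\mathbb{R}^{\I}$ such that $\sum_{j\in N_i}d_j+\sigma_i=w_i$ for all $i$. Its intersection with each orthant is a polyhedral cone, for which we fix finitely many nonzero generators. Let $\Lambda$ bound $\|d\|_1/\|w\|_1$ over all these generators with $w\neq0$.

Let $x,x'$ be selected for $E,E'$, with slacks $s,s'$. Write $(x'-x,s'-s,E'-E)$ as a sum of positive multiples of generators from one orthant. Suppose that a summand has the form $(d,\sigma,0)$, so that $d\ne0$. The vectors $x+d$ and $x'-d$ lie coordinatewise between $x$ and $x'$. They are feasible for $E$ and $E'$ respectively, because their slacks $s+\sigma$ and $s'-\sigma$ lie between $s$ and $s'$. By concavity,
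$$
W_u(x+d)+W_u(x'-d)\ge W_u(x)+W_u(x'),
$$
which contradicts the uniqueness of the maximizers. So every summand has $w\ne0$, and adding up gives $\|x'-x\|_1\le\Lambda\|E'-E\|_1$.

Next let $r$ be the ratios selected for $(c,E)$, let $0<\bar c\le c$, and put $z_j=(c_j-\bar c_j)r_j$ and $\bar e_i=e_i-\sum_{j\in N_i}z_j$. If $y$ is feasible for $(\bar c,\bar E)$, then $y+z$ is feasible for $(c,E)$. Concavity gives
$$
\sum_j\bar c_ju(y_j/\bar c_j)+\sum_j(c_j-\bar c_j)u(r_j)\le W_u(y+z)\le\sum_jc_ju(r_j).
$$
Hence $r$ is also selected for $(\bar c,\bar E)$. Applying this to $(c,E)$ and to $(c',E')$, with $\bar c_j=\min\{c_j,c'_j\}$, we find that their solutions are at distance at most
$$
(1+\Lambda|\I|)\|c-c'\|_1+\Lambda\|E-E'\|_1 .
$$
Finally, a diagonal argument gives a subsequence that converges on the countably many problems with rational data. By this bound, it converges on all problems.
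\end{proof}

\section{Properties}\label{properties}

The first four properties are those of Acosta-Vega et al.\ (2022b). We begin with efficiency.

\begin{axiom}[PEFF]
A rule $R$ satisfies \emph{Pareto efficiency} if, for every problem $P$, the only $y\in A(P)$ with $y\ge R(P)$ is $R(P)$.
\end{axiom}

Equivalently, every claimant with ratio below $1$ claims an exhausted issue. The next two properties concern changes in the set of claimants.

\begin{axiom}[CONS]
A rule $R$ satisfies \emph{consistency} if, whenever $x=R(P)$ and $\varnothing\ne N'\subseteq N$, it selects $x|_{N'}$ in the reduced problem with claimants $N'$ and amounts $e_i-\sum_{j\in N_i\setminus N'}x_j$.
\end{axiom}

\begin{axiom}[NMS]
Let $P'$ arise from $P$ by replacing each claimant $j$ by one or more pieces, one of which keeps her label, who all claim $\alpha(j)$ and whose claims add up to $c_j$. A rule $R$ satisfies \emph{non-manipulability by splitting} if, in every such case, the awards of the pieces of each $j$ add up to $R_j(P)$.\footnote{Allowing a single piece adds nothing. That an unsplit claimant keeps her award follows by comparing $P$ and $P'$ with the problem in which she is split as well.}
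\end{axiom}

We state the guarantee problem by problem. Let $P_i$ be the problem with the single issue $i$, the amount $e_i$, and the claimants in $N_i$ with their claims.

\begin{axiom}[GMA]
A rule $R$ satisfies \emph{guaranteed minimum award at $P$} if $R_j(P)\ge\min_{i\in\alpha(j)}R_j(P_i)$ for every $j$ with $\alpha(j)\ne\varnothing$. It satisfies $GMA$ if this holds at every problem.
\end{axiom}

We will use only the following two instances of $GMA$.

\begin{axiom}[PG]
A rule satisfies the \emph{pair guarantee} if it satisfies guaranteed minimum award at every $Q(t,v)$.
\end{axiom}

\begin{axiom}[TG$_D$]
Given $D\subseteq(0,1)$, a rule satisfies the \emph{triple guarantee on $D$} if it satisfies guaranteed minimum award at $T(t)$ for every $t\in D$.
\end{axiom}

The last two properties are not needed to characterize CPA. They explain the meaning of $PG$, to which each will prove equivalent under the first three axioms.

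\begin{axiom}[SYM]
A rule $R$ satisfies \emph{symmetry} if $R_{\tau(j)}(P)=R_j(P)$ for all $j$ whenever $\tau$ and $\theta$ are permutations of $N$ and $\I$ with $c_{\tau(j)}=c_j$, $\alpha(\tau(j))=\theta(\alpha(j))$ and $e_{\theta(i)}=e_i$ for all $j$ and $i$.
\end{axiom}

\begin{axiom}[CONT]
A rule satisfies \emph{continuity} if it is continuous in $E$ when the other data are fixed.
\end{axiom}

\begin{theorem}\label{satisfy}
CPA satisfies $PEFF$, $CONS$, $NMS$ and $GMA$. Every limit rule satisfies $PEFF$, $CONS$, $NMS$, $PG$, $SYM$ and $CONT$.
\end{theorem}
\begin{proof}
We consider the rules in turn.
\begin{itemize}
\item The statement on CPA is due to Acosta-Vega et al.\ (2022b). It also follows from Proposition \ref{tools}(1). The bottleneck condition implies $PEFF$, and is preserved by reduction and by proportional splitting. It implies $GMA$ because a claimant with bottleneck $i$ has $r_j\ge e_i/C_i$.
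\item A divergence rule satisfies $PEFF$ because $u$ is strictly increasing, $CONS$ because $W_u$ is a sum over claimants, and $SYM$ because the maximizer is unique. Merging pieces preserves feasibility and, by concavity, does not lower $W_u$. Proportional splitting preserves both feasibility and $W_u$. This gives $NMS$. Jensen's inequality shows that the rule is proportional in each $P_i$ and selects $(t,t)$ in $Q(t,v)$, which gives $PG$.
\item Let $R=\lim R^{u_n}$. Then $NMS$, $SYM$ and $PG$ pass to the limit. So does $PEFF$, because its equivalent form is a closed condition. Proposition \ref{tools}(4) gives $CONT$. It also gives $CONS$, since the amounts of the reduced problems under $R^{u_n}$ converge to those under $R$, and the Lipschitz constant does not depend on $n$.\qedhere
\end{itemize}
\end{proof}

\section{Characterization}\label{char}

We first find all the rules that satisfy $PEFF$, $CONS$, $NMS$ and $PG$, and then locate CPA among them. This requires several lemmas. Their main purpose is to show that adding an issue does not change the selected allocation if that allocation remains feasible.

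For $S\subseteq\I$, the \emph{mass} of $S$ is $m_S=\sum_{j:\alpha(j)=S}c_j$. The first lemma follows the known argument for one resource (de Frutos, 1999; Ju et al., 2007).

\begin{lemma}\label{mass}
If $R$ satisfies $NMS$, then the ratio of claimant $j$ depends only on $\alpha(j)$, $\I$, $E$ and the masses.
\end{lemma}
\begin{proof}
Split $j$ into two pieces labeled $j$ and $k$, where $k$ is unused. The result is also a splitting of the problem in which $j$ is renamed $k$, so this renaming changes no award. Every relabeling of the claimants is a composition of such renamings. Hence their labels are irrelevant.

Now fix $P$ and $j$. For $0<y<c_j$, let $\phi(y)$ be the award of the piece $y$ when $c_j$ is split into $y$ and $c_j-y$, and put $\phi(c_j)=R_j(P)$. By $NMS$, a piece $y$ receives $\phi(y)$ in every splitting of $j$, and $\phi(y+z)=\phi(y)+\phi(z)$ for $y+z\le c_j$. Being additive and nonnegative, $\phi$ is linear. So splitting preserves all ratios. Finally, every problem arises by splitting from one with a single claimant for each set of positive mass.
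\end{proof}

In particular, $NMS$ implies \emph{equal treatment of equals}, which asks that claimants with the same claim and the same issues receive the same award.\footnote{Acosta-Vega et al.\ (2022b, Proposition 2) propose a priority rule to show that this property is independent of the others. That example assumes that the pieces of a claimant inherit her place in the order. The axiom $NMS$, as stated there and here, puts no such restriction on their labels.} Moreover, under $PEFF$ and $NMS$ each $P_i$ is solved proportionally. The guarantee then reads $r_j\ge g_j$, where
$$
g_j=\min\big(\{1\}\cup\{e_i/C_i:i\in\alpha(j)\}\big).
$$
In a basic problem, this says that every claimant receives $t$.

\begin{lemma}\label{shrink}
Let $R$ satisfy $CONS$ and $NMS$. Suppose that, in a problem with masses $m$, it leaves slacks $s_i$ and gives ratio $r(S)$ to the claimants with issue set $S$.
\begin{enumerate}
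\item $R$ gives the same ratios in every problem with the same issues, masses $m'\le m$, and amounts $e'_i=s_i+\sum_{S\ni i}m'_Sr(S)$. We call this operation \emph{shrinking}.
\item If $m'$ is small enough, every issue with $s_i>0$ becomes idle. Consequently, two claimants who claim the same exhausted issues have the same ratio.
\end{enumerate}
\end{lemma}
\begin{proof}
By Lemma \ref{mass}, we may assume that the original problem consists of the claimants of the new one, together with others who hold the masses $m-m'$. Removing the latter proves the first statement. If $\sum_Sm'_S<s_i$, then $i$ is idle. After such issues are deleted, two claimants with the same exhausted issues have the same issue set, and Lemma \ref{mass} applies.
\end{proof}

The next lemma is the only step towards Theorem \ref{class} that uses $PG$ directly.

\begin{lemma}\label{nested}
Let $R$ satisfy $PEFF$, $CONS$, $NMS$ and $PG$. In every problem, $\alpha(j)\subseteq\alpha(k)$ implies $r_j\ge r_k$.
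\end{lemma}
\begin{proof}
Call a two-claimant problem an \emph{inversion} if $\alpha(1)=S\subseteq\alpha(2)=\I$, the rule exhausts all issues, and $r_1<r_2$. If a pair $j,k$ violates the lemma, we can remove the other claimants, shrink, and delete the idle issues. This gives an inversion whose issues are the exhausted issues of $k$.

Suppose that inversions exist. Choose one that minimizes first $|\I|$ and then $|S|$, and let $x$ be its solution. We have $S\ne\varnothing$ by $PEFF$, and $B=\I\setminus S\ne\varnothing$ by Lemma \ref{mass}. The amounts are $x_1+x_2$ on $S$ and $x_2$ on $B$. Put $\rho=(x_1+x_2)/(c_1+c_2)$, so that $r_1<\rho<r_2$, and pick $a\in S$ and $b\in B$. There are two cases.

\medskip
1. $|\I|=2$. For small $\sigma>0$, put $c'_1=\sigma/(\rho-r_1)$ and $c'_2=\sigma/(r_2-\rho)$. By $PG$, both ratios in $Q(\rho,\rho+\sigma)$ are $\rho$. Shrinking this problem to the claims $c'$ gives
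$$
e'_a=\rho(c'_1+c'_2)=r_1c'_1+r_2c'_2,\qquad e'_b=\rho c'_2+\sigma=r_2c'_2 .
$$
Shrinking the inversion to $c'$ gives the same problem with different ratios, a contradiction.

\medskip
2. $|\I|\ge3$. Let $U=\{a,b\}$ if $S=\{a\}$, and $U=\{a\}$ otherwise. Add a claimant $3$ with claim $1$ on $U$, and add $\rho$ to the amount of each issue in $U$. The three issue sets form a strictly increasing chain that starts with $\{a\}$. Giving everybody the ratio $\rho$ is feasible and exhausts $a$. Let $r'$ be the ratios selected by $R$.

Suppose first that $r'$ exhausts all issues. If $S=\{a\}$, compare the equation of $b$ with that of another issue of $B$. Otherwise, compare the equation of $a$ with that of another issue of $S$. Either way $r'_3=\rho$, so $r'_1=r_1$ and $r'_2=r_2$ by $CONS$. If $S=\{a\}$, then $r'_1<r'_3$ yields an inversion with two issues. Otherwise, $r'_3<r'_2$ yields an inversion on $\I$ whose smaller set is $\{a\}$. Both contradict minimality.

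So some issue is not exhausted. By minimality, the ratios are then nonincreasing along the chain. Suppose that they are not all equal. The claimants of any issue $i\ne a$ form a proper final segment of the chain. Their claim-weighted average ratio is therefore below that of all three claimants, which is at most $\rho$. Hence no issue other than $a$ is exhausted, and Lemma \ref{shrink}(2) makes the ratios equal after all. Their common value is $\rho$ by $PEFF$. Removing claimant $3$ now gives $r_1=r_2=\rho$, a contradiction.
\end{proof}

For a finite set of issues $I$, a \emph{profile} is a function $r:2^I\to[0,1]$ that is nonincreasing under inclusion and has $r(\varnothing)=1$. We use the following terms.
\begin{itemize}
\item Issue $i$ is \emph{null} for $r$ if $r(S\cup\{i\})=r(S)$ for all $S$.
\item For $m\in\mathbb{R}_+^{2^I}$, let $L_i(m,r)=\sum_{S\ni i}m_Sr(S)$. The profile $r$ \emph{clears} $(m,E)$ if $L(m,r)\le E$ and every issue with $L_i(m,r)<e_i$ is null. This is a closed condition on $(r,m,E)$.
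\item Profiles $r,r'$ \emph{conflict} if there is a nonzero $d\in\mathbb{R}^{2^I}$ with $\sum_{S\ni i}d_S=0$ for all $i$, and
\begin{equation}\label{sign}
d_S\,\big(r'(S)-r(S)\big)>0\quad\text{whenever } d_S\ne0 .
\end{equation}
This is an open condition on $(r,r')$.
\end{itemize}

\begin{lemma}\label{unique}
If two profiles $r,r'$ clear $(m,E)$ and do not conflict, then $r(S)=r'(S)$ whenever $m_S>0$.
\end{lemma}
\begin{proof}
Put $d_S=m_S(r'(S)-r(S))$ and $\Delta_i=\sum_{S\ni i}d_S$, and suppose that $d\ne0$. Condition (\ref{sign}) holds. If $\Delta_i>0$, then $L_i(m,r)<e_i$, so $i$ is null for $r$. For each $S\ni i$ with $d_S>0$, we then have
$$
r'(S\setminus\{i\})\ge r'(S)>r(S)=r(S\setminus\{i\}).
$$
Thus we may move any part of $d_S$ to $d_{S\setminus\{i\}}$. This preserves (\ref{sign}), $\|d\|_1$, and $\Delta_h$ for all $h\ne i$. The positive $d_S$ with $S\ni i$ add up to at least $\Delta_i$, so such moves bring $\Delta_i$ to zero. If $\Delta_i<0$, the same argument applies with $r$ and $r'$ exchanged and $-d$ in place of $d$. Treating the issues one after another produces a conflict.
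\end{proof}

In the next three lemmas, $R$ is a fixed rule satisfying $PEFF$, $CONS$, $NMS$ and $PG$. A problem on $I$ is \emph{complete} if $m_S>0$ for all $S\subseteq I$. By $PEFF$ and Lemmas \ref{mass}--\ref{nested}, the ratios selected in a complete problem form a profile that clears its data $(m,E)$. Let $\Gamma_I$ be the closure of the set of these selected profiles, and let $\Gamma_I^0$ be the set of selected profiles with no null issue. For $b\notin I$, we extend a profile $r$ to $I\cup\{b\}$ by $r^b(S)=r(S\setminus\{b\})$. We write $\one$ for the vector of unit masses.

\begin{lemma}\label{profiles}
For every finite set of issues $I$:
\begin{enumerate}
\item $\Gamma_I^0$ is dense in $\Gamma_I$;
\item no two profiles in $\Gamma_I$ conflict;
\item if $r\in\Gamma_I$ and $b\notin I$, then $r^b$ lies in the closure of $\Gamma^0_{I\cup\{b\}}$.
\end{enumerate}
\end{lemma}
\begin{proof}
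We prove the three statements together, by induction on $|I|$.

\medskip
1. This is trivial for $I=\varnothing$. Otherwise, let $r$ be a selected profile with a null issue $b$. Removing the claimants of $b$ shows that the restriction of $r$ to $I\setminus\{b\}$ is a selected profile. Since $r$ is the extension of this restriction, statement 3 for $I\setminus\{b\}$ puts $r$ in the closure of $\Gamma^0_I$.

\medskip
2. By statement 1 and openness, it suffices to exclude a conflict $d$ between $r,r'\in\Gamma^0_I$. As they have no null issue, both are selected with all slacks zero. Put $m_S=\varepsilon d_S/(r'(S)-r(S))$ if $d_S\ne0$, and $m_S=0$ otherwise. Then $L(m,r)=L(m,r')$. For small $\varepsilon>0$, the problems in which $r$ and $r'$ are selected thus shrink to a common problem with masses $m$. This contradicts Lemma \ref{shrink}(1).

\medskip
3. By statement 1, we may assume that $r\in\Gamma^0_I$. Fix $0<\delta<1$. For $\varepsilon>0$, consider the complete problem on $I\cup\{b\}$ with $m_S=1$ and $m_{S\cup\{b\}}=\varepsilon$ for $S\subseteq I$, and with amounts
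$$
e_i=L_i(\one,r)\quad(i\in I),\qquad e_b=\varepsilon\Big(\sum_{S\subseteq I}r(S)-\delta\Big).
$$
Let $q^\varepsilon$ be its selected profile, and let $q^\varepsilon\to q$ along a sequence $\varepsilon\to0$. By $CONS$, the restriction of $q^\varepsilon$ to $I$ is selected for unit masses and for amounts that tend to $L(\one,r)$. So the restriction of $q$ belongs to $\Gamma_I$ and clears $(\one,L(\one,r))$. By statement 2 and Lemma \ref{unique}, it equals $r$. In particular, no issue of $I$ is null for $q$.

Feasibility for issue $b$ gives
\begin{equation}\label{gap}
\sum_{S\subseteq I}\big(r(S)-q(S\cup\{b\})\big)\ge\delta,
\end{equation}
so $b$ is not null for $q$ either. Hence $q^\varepsilon\in\Gamma^0_{I\cup\{b\}}$ far enough along the sequence. Then $b$ is exhausted, and (\ref{gap}) is an equality. Its terms are nonnegative because $q$ is a profile. Therefore $\|q-r^b\|_\infty\le\delta$, and $\delta$ was arbitrary.
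\end{proof}

\begin{lemma}\label{warp}
Let $P$ and $P'$ have the same claimants and claims. If $R(P)\in A(P')$ and $R(P')\in A(P)$, then $R(P)=R(P')$. In particular, the labels of the issues are irrelevant.
\end{lemma}
\begin{proof}
Let $P$ have issues $I$, masses $m$ and amounts $E$. Some $r\in\Gamma_I$ clears $(m,E)$: take a limit point of the profiles selected for $(m+\varepsilon\one,E)$ as $\varepsilon\to0$.

Moreover, every such $r$ gives the ratios of $R(P)$. Indeed, $r$ also clears the data $(m+\one,E+L(\one,r))$ of a complete problem. By Lemmas \ref{unique} and \ref{profiles}(2), it is the profile selected there. Shrinking that problem to the masses $m$ gives $P$.

Now add to $P$ an issue $b$, with any set of claimants and any amount for which $R(P)$ remains feasible. The profile $r^b$ clears the new data, and belongs to $\Gamma_{I\cup\{b\}}$ by Lemma \ref{profiles}(3). By the previous paragraph, $R(P)$ is still selected.

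If $P$ and $P'$ have disjoint sets of issues, it follows that both $R(P)$ and $R(P')$ are selected in the problem containing the issues of both. So they coincide. This case shows that giving fresh labels to the issues of $P'$ does not change $R(P')$, and the general case follows.
\end{proof}

The next lemma combines a symmetry argument in the manner of Nash (1950) with the construction of a concave function from finitely many inequalities, in the manner of Afriat (1967).

\begin{lemma}\label{prices}
For every problem $P$, there is $u\in\mathcal{U}$ with $R(P)=R^u(P)$.
\end{lemma}
\begin{proof}
Let $r_j$ be the ratios of $R(P)$. If all of them are $1$, any $u$ works. Otherwise the set $X$ of exhausted issues is nonempty. Let $\chi_j\in\{0,1\}^X$ be the indicator of $\alpha(j)\cap X$, and let $Z=\{(j,k):r_j<r_k\}$. We claim that some $p\in\mathbb{R}_+^X$ satisfies
\begin{equation}\label{order}
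p\cdot\chi_j>p\cdot\chi_k\quad\text{for all }(j,k)\in Z .
\end{equation}
If not, Farkas' lemma gives a nonzero $y\in\mathbb{R}_+^Z$ with
\begin{equation}\label{farkas}
\sum_{(j,k)\in Z}y_{jk}(\chi_j-\chi_k)\le0 .
\end{equation}
For each pair with $y_{jk}>0$, split off one piece from $j$ and one from $k$, both with claim $\varepsilon y_{jk}/(r_k-r_j)$, where $\varepsilon>0$ is small. Call the new problem $P'$ and let $x=R(P')$. By Lemma \ref{mass}, the ratios are unchanged.

Let $\tau$ be the involution that swaps the two pieces of each pair. In passing from $x$ to $x\circ\tau$, the piece of $j$ gains $\varepsilon y_{jk}$ and the piece of $k$ loses the same amount. By (\ref{farkas}), and because the issues outside $X$ have positive slack, $x\circ\tau\in A(P')$ for small $\varepsilon$. Let $P''$ be obtained from $P'$ by swapping the issue sets of paired pieces. Then $R(P'')=x\circ\tau$ by Lemma \ref{mass}, and $x\in A(P'')$ because $x\circ\tau\in A(P')$. Lemma \ref{warp} gives $x=x\circ\tau$, which is false. This proves the claim.

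Since (\ref{order}) is strict, we may take $p$ positive on $X$. Put $\pi_j=p\cdot\chi_j$. By $PEFF$, $\pi_j>0$ whenever $r_j<1$. Let $0=t_0<\dots<t_h=1$ list the ratios together with $0$ and $1$. Let $[a_l,b_l]$ be the smallest interval containing the $\pi_j$ with $r_j=t_l$. If no ratio is $0$, put $a_0=b_0=1+\max_j\pi_j$. If no ratio is $1$, put $a_h=b_h=0$. Then $a_l>b_{l+1}\ge0$ for all $l<h$.

Let $u$ be a continuous function whose derivative falls linearly from $a_l$ to $b_{l+1}$ on each interval $(t_l,t_{l+1})$. Then $u\in\mathcal{U}$, and each $\pi_j$ is a supergradient of $u$ at $r_j$. Proposition \ref{tools}(2) completes the proof.
\end{proof}

\begin{theorem}\label{class}
For a rule $R$, the following statements are equivalent.
\begin{enumerate}
\item[(i)] $R$ satisfies $PEFF$, $CONS$, $NMS$ and $PG$.
\item[(ii)] On each finite set of problems, $R$ coincides with some divergence rule.
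\item[(iii)] $R$ is a limit rule.
\end{enumerate}
The equivalence remains true if $PG$ is replaced in (i) by $SYM$ or by $CONT$.
\end{theorem}
\begin{proof}
Assume (i), and take finitely many problems. By Lemmas \ref{mass} and \ref{warp}, we may relabel them so that they share no claimant and no issue. Apply Lemma \ref{prices} to their union. Since $R$ and $R^u$ both satisfy $CONS$, they agree on each of the problems. This proves (ii).

Assume (ii). Enumerate the problems with rational data, and let $R^{u_n}$ agree with $R$ on the first $n$ of them. By (ii) for pairs of problems, $R$ obeys the Lipschitz bound of Proposition \ref{tools}(4). Hence $R^{u_n}\to R$ on all problems, which is (iii).

By Theorem \ref{satisfy}, (iii) implies (i), $SYM$ and $CONT$. It remains to show that, under $PEFF$, $CONS$ and $NMS$, each of these two properties implies $R(Q(t,v))=(t,t)$.
\begin{itemize}
\item ($SYM$) Choose $n\ge2$ with $1/(n-1)<v-t$. Take $n$ claimants with unit claims, where claimant $k$ claims $\{a,b_k\}$, the $b_k$ are distinct, $b_1=b$, $e_a=nt$ and $e_{b_k}=v$. By $SYM$ and $PEFF$, everybody receives $t$. Shrink the claims of $2,\ldots,n$ to $1/(n-1)$. The issues $b_2,\ldots,b_n$ become idle. Deleting them and merging these claimants gives $Q(t,v)$, with both ratios equal to $t$.
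\item ($CONT$) In $Q(t,v)$, let $e_b$ vary over $[v,\infty)$. If $b$ is exhausted, the second claimant receives at least $v>t$. If not, both claimants receive $t$, by Lemma \ref{shrink}(2) and $PEFF$. The latter occurs for $e_b>1$, and hence for $e_b=v$ by continuity.\qedhere
\end{itemize}
\end{proof}

We now add the triple guarantee. For a claimant with $r_j<1$, let
$$
\mu_j=\min\Big\{\max_{k\in N_i}r_k:\ i\in\alpha(j)\text{ is exhausted}\Big\}.
$$
Under $PEFF$ this is well defined. We have $\mu_j\ge r_j$, with equality exactly when $j$ has a bottleneck.

\begin{lemma}\label{doubling}
Let $R$ satisfy $PEFF$, $CONS$, $NMS$, $PG$ and $TG_D$. If $r_j<\mu_j$ at $R(P)$, then the interval $(r_j,\mu_j)$ contains fewer than $\lceil\log_2|\alpha(j)|\rceil$ points of $D$.
\end{lemma}
\begin{proof}
Put $\ell=\lceil\log_2|\alpha(j)|\rceil\ge0$, and suppose that the interval contains $\ell$ points $t_1<\dots<t_\ell$ of $D$. By Theorem \ref{class}, some $R^u$ agrees with $R$ on $P,T(t_1),\ldots,T(t_\ell)$. In $T(t)$, the allocation $(t+z,t+z,t-z)$ is feasible for small $z>0$. So the optimality of $(t,t,t)$ gives
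\begin{equation}\label{kink}
u'_-(t)\ge2u'_+(t)
\end{equation}
for $t=t_1,\ldots,t_\ell$. By strict concavity, $u'_+(r_j)>2^\ell u'_-(\mu_j)$.

For each exhausted issue of $j$, choose one of its claimants with ratio at least $\mu_j$. These form a set $K$ with $|K|\le2^\ell$. Proposition \ref{tools}(3) gives $u'_+(r_j)\le2^\ell u'_-(\mu_j)$, a contradiction.
\end{proof}

We can now prove the main result. The case $D=(0,1)$ already implies Theorem 2 of Acosta-Vega et al.\ (2022b).

\begin{theorem}\label{main}
Let $D\subseteq(0,1)$. Then CPA is the unique rule satisfying $PEFF$, $CONS$, $NMS$, $PG$ and $TG_D$ if and only if $D$ is dense in $(0,1)$.
\end{theorem}
\begin{proof}
CPA satisfies these properties by Theorem \ref{satisfy}. If $D$ is dense and $R$ satisfies them, Lemma \ref{doubling} gives $\mu_j=r_j$ whenever $r_j<1$. Hence $R=CPA$ by Proposition \ref{tools}(1).

Suppose now that $D$ misses an interval $[\beta,\gamma]$ with $0<\beta<\gamma<1$. Let $\lambda(t)$ be the length of $[0,t]\setminus[\beta,\gamma]$, and define $u_n\in\mathcal{U}$ by $u_n(0)=0$ and
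$$
u_n'(t)=\exp(-t-n\lambda(t)).
$$
By Proposition \ref{tools}(4), a subsequence of $R^{u_n}$ converges to a limit rule $R$. This rule satisfies $PEFF$, $CONS$, $NMS$ and $PG$.

Fix $t\in(0,1)$. By $SYM$, $PEFF$ and Lemma \ref{nested}, $R^{u_n}(T(t))=(t+z_n,t+z_n,t-z_n)$ for some $z_n\ge0$. If $z_n>0$, Proposition \ref{tools}(3) gives $u'_n(t-z_n)\le2u'_n(t+z_n)$, and so
$$
n\big(\lambda(t+z_n)-\lambda(t-z_n)\big)\le\ln2 .
$$
For $t\notin[\beta,\gamma]$, the function $\lambda$ is strictly increasing near $t$, so $z_n\to0$. Thus $R$ satisfies $TG_D$.

For $t=(\beta+\gamma)/2$, the derivative of the objective along $(t+z,t+z,t-z)$ is $2u_n'(t+z)-u_n'(t-z)$. It is positive for $0\le z<z^*=\frac12\min\{\gamma-\beta,\ln2\}$. Hence $z_n\ge z^*$ for all $n$, and $R(T(t))\ne CPA(T(t))$.
\end{proof}

The size of the basic problems cannot be reduced. Every divergence rule is proportional when there is one issue. It also coincides with CPA when there are at most two claimants, by Proposition \ref{tools}(1) and (3). Yet it is not CPA, because (\ref{kink}) fails at each interior point where $u$ is differentiable.

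Nor can the problems $T(t)$ be replaced by any finite set of problems, however large they are. By Theorem \ref{class}, CPA agrees with a divergence rule on such a set. The next theorem says exactly what a finite grid of basic problems does ensure.

\begin{theorem}\label{grid}
Let $n,\kappa\ge1$ be integers and $D=\{1/n,\ldots,(n-1)/n\}$. If $R$ satisfies $PEFF$, $CONS$, $NMS$, $PG$ and $TG_D$, then every claimant with $|\alpha(j)|=\kappa$, in every problem, has
$$
r_j\ \ge\ g_j-\min\Big\{1,\frac{\lceil\log_2\kappa\rceil}{n}\Big\}.
$$
For no $n$ and $\kappa$ can the subtracted term be replaced by a smaller number.
\end{theorem}
\begin{proof}
Let $\ell=\lceil\log_2\kappa\rceil$. We may assume that $r_j<1$. An open subinterval of $(0,1)$ longer than $\ell/n$ contains at least $\ell$ points of $D$. So $\mu_j-r_j\le\ell/n$ by Lemma \ref{doubling}. On an exhausted issue $i$, the largest ratio is at least $e_i/C_i$, and hence $\mu_j\ge g_j$. Together with $g_j-r_j\le1$, this proves the bound.

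For $\kappa=1$, the bound is attained in one-issue problems. For $\kappa\ge2$, choose $\eta>0$ with $2^{\ell-1}\exp(\eta)\le\kappa$, and put
$$
u(t)=\int_0^t2^{-\lfloor ny\rfloor}\exp(-\eta y)\,dy .
$$
Then $u\in\mathcal{U}$, and $u'_-(t)=2u'_+(t)$ for $t\in D$. Proposition \ref{tools}(2), with $p_a=p_b=u'_+(t)$, shows that $R^u$ satisfies $TG_D$.

Let $h=\min\{\ell,n\}$ and $M>0$. Take $\kappa$ issues, each of amount $Mh/n$. Claimant $j$ has claim $1$ on all of them. Each issue has one further claimant, with claim $M$ on that issue alone. Give ratio $0$ to $j$ and ratio $h/n$ to the others, and put $p_i=u'_-(h/n)\ge1/\kappa$. Since $\sum_ip_i\ge1=u'_+(0)$, Proposition \ref{tools}(2) shows that $R^u$ selects this allocation. Here $g_j-r_j=\frac{M}{M+1}\cdot\frac hn$, which tends to $h/n$ as $M\to\infty$.
\end{proof}

\begin{proposition}\label{indep}
Let $D$ be dense in $(0,1)$. For rules as defined in Section \ref{model}, none of the five properties in Theorem \ref{main} follows from the other four.
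\end{proposition}
\begin{proof}
We give one rule for each property.
\begin{itemize}
\item (No $PEFF$) Award zero to every claimant.
\item (No $CONS$) Maximize $W_u$, with $u(t)=2t-t^2$, over the feasible allocations with $r_j\ge g_j$ for all $j$. This rule satisfies $GMA$, and it satisfies $PEFF$ and $NMS$ as in Theorem \ref{satisfy}. Add to $T(1/2)$ an issue of amount $0$ and a unit claimant of all three issues. The rule selects $(2/3,2/3,1/3,0)$. Once the last claimant leaves, it selects $(1/2,1/2,1/2)$.
\item (No $NMS$) Take the constrained equal awards rule, which raises awards instead of ratios at a common speed. It satisfies $PEFF$ and $CONS$ (Acosta-Vega et al., 2022a). It agrees with CPA when all claims are equal, so it satisfies $PG$ and $TG_D$. It is not proportional for one issue, so it violates $NMS$.
\item (No $TG_D$) Take any divergence rule.
\item (No $PG$) Consider the feasible allocations that exhaust the issue labeled $1$, or all feasible allocations if that issue is absent or cannot be exhausted. Among them, select the one at which no ratio can be raised without lowering a ratio that is not larger. Every nonempty compact convex set has exactly one such max-min fair point (Radunovi\'c and Le Boudec, 2007). The condition implies $PEFF$, and is preserved by reduction and by proportional splitting, which gives $CONS$ and $NMS$. The rule selects $(t,t,t)$ in $T(t)$. In $Q(1/2,3/4)$ with $b=1$, it selects $(1/4,3/4)$.\qedhere
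\end{itemize}
\end{proof}

\section{Conclusions}\label{conc}

With a single resource, efficiency and invariance under merging and splitting leave only the proportional rule (de Frutos, 1999; Ju et al., 2007). With crossed claims, they leave many rules, even when consistency is added. Under the pair guarantee, these are the limits of divergence rules. This description parallels those of Lensberg (1987) and Csisz\'ar (1991), but here the limits cannot be omitted, since CPA is one of them and is not a divergence rule. Within this family, CPA is singled out by one judgment: in the problems $T(t)$, the claimant who needs both issues is treated no worse than those who need one.

One question remains open. The last rule in Proposition \ref{indep} can react to an issue with $C_i=e_i$. We do not know whether $PG$ follows from $PEFF$, $CONS$ and $NMS$ for rules that also ignore such issues. It would also be of interest to find the analogue of Theorem \ref{main} for the constrained equal awards rule, where shrinking is not available.

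\end{document}
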